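# Stochastic Variance-Reduced Quantum Eigenvector Iteration and the Price of Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many individual terms a quantum algorithm must apply to prepare an eigenvector of $C=\frac1n\sum_i C_i$, where $0\preceq C_i\preceq I$. Suppose that the eigenvalue $\lambda$ is simple, has gap $\Delta$ and is known to within $\Delta/5$, and that the initial vector has overlap $\zeta$ with the eigenvector. We give an algorithm with $\tilde O\big(n+\sqrt{n(\lambda+\Delta)}/(\zeta\Delta)\big)$ term queries. The count is independent of the dimension, polylogarithmic in the accuracy, and smaller than that of spectral amplification by a factor of up to $\sqrt n$. The algorithm draws its sample indices by measurement, so the ratio of expectations that Kim and Klabjan used for stochastic power iteration becomes the error of the output state.

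For the top eigenvector and $1\le s\le\frac12\sqrt{\lambda/\Delta}$, heavy ball momentum gives $\tilde O\big(sn+\sqrt{n\lambda}/(s\Delta)\big)$ queries with success probability $e^{-\tilde O(s)}$. We prove that both bounds are optimal up to logarithmic factors among all algorithms whose term indices are classical. The lower bound concerns extreme eigenvalues $\lambda=\Omega(1/n)$, constant overlap, small gaps, high dimension and terms of unrestricted rank.

## 1. Introduction

Principal component analysis (PCA) asks for the top eigenvector of a finite sum
$$C=\frac1n\sum_{i=1}^n C_i,\qquad 0\preceq C_i\preceq I,\tag{1}$$
where $C_i=a_ia_i^*$ for data vectors $a_i\in\mathbb C^d$ of norm at most one. The ground state problem asks for the bottom eigenvector of such a sum, usually with $d$ exponentially large. We write $(\lambda,u)$ for the desired eigenpair and $\Delta\le1$ for a lower bound on the distance from $\lambda$ to the other eigenvalues. The notation $\tilde O$ hides logarithms.

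Power iteration reads all $n$ terms in every step. Momentum reduces the number of steps (Xu et al., 2018), and variance reduction reduces their cost (Shamir, 2015). For PCA, the two savings together give $\tilde O(n+n^{3/4}\lambda^{1/4}/\sqrt\Delta)$ term applications (Garber et al., 2016). Kim and Klabjan (2019) combined the two ideas in a single heavy ball recurrence. To cover every initial vector, they measured the error of the unnormalized iterate $w$ by
$$\frac{E\|(I-uu^*)w\|^2}{E|u^*w|^2}.\tag{2}$$

This ratio weights each run by $\|w\|^2$, so it need not describe a typical classical run. That weighting is exactly the Born rule. If the sample indices are outcomes of quantum measurements, the output state is $E[ww^*]/E\|w\|^2$, and a bound $\epsilon$ on (2) means fidelity at least $1/(1+\epsilon)$. We therefore ask how much of each saving survives on a quantum computer, where the iterate can be neither copied nor rescaled.

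For general terms, the known quantum algorithms resemble full-gradient and plain stochastic methods. Let $w_0$ be a unit initial vector with $|u^*w_0|\ge\zeta$. Lin and Tong (2020) use $\tilde O(1/(\zeta\Delta))$ calls to a block encoding of $C$, and Chen et al. (2026) and Jeffery et al. (2026) sharpen this count. Spectral amplification gains a factor $\sqrt{\lambda+\Delta}$ (Somma and Boixo, 2013; Thibodeau and Clark, 2023; King et al., 2026). Each call, however, touches all $n$ terms.

Sampling the terms removes the factor $n$ but squares the rest (Campbell, 2019). This square is necessary for general polynomial transformations from independent samples (Wang et al., 2025). When the terms change with time, a hybrid of the two approaches is optimal for simulation (Zlokapa et al., 2026). Multilevel variance reduction improves the precision dependence of sampled estimates (Mohammadipour and Li, 2026).

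**Table 1.** Term queries for eigenvector preparation, up to logarithms. The theorems give the conditions for the last three rows.

| Method | Term queries | Success probability |
|---|---|---|
| Block encoding | $n/(\zeta\Delta)$ | constant |
| Spectral amplification | $n\sqrt{\lambda+\Delta}/(\zeta\Delta)$ | constant |
| Independent sampling | $\mathrm{poly}(1/\epsilon)/(\zeta\Delta)^2$ | constant |
| **Theorem 3.4** | $n+\sqrt{n(\lambda+\Delta)}/(\zeta\Delta)$ | constant |
| **Theorem 3.5** (momentum) | $sn+\sqrt{n\lambda}/(s\Delta)$ | $e^{-\tilde O(s)}$ |
| **Theorem 5.1** (lower bound) | $\sqrt{n\lambda}/(s\Delta)$ | $e^{-s}$ |

Our inner step is a complex linear instance of Point-SAGA (Defazio, 2016), in the form given by Mishchenko and Richtárik (2019). Jin and Sidford (2019) applied variance reduction to related shifted systems classically. Sending many small portions of an input past a reusable auxiliary vector is the transducer idea of Belovs et al. (2024). The lower bound uses the hybrid argument of Bennett et al. (1997) and a representation of Haar randomness related to that of Ma and Huang (2025).

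We make three contributions.

1. We show that a variance-reduced iteration can be run as a sequence of quantum measurements, with its table of past gradients addressed by logarithmically many qubits. This gives the $\sqrt n$ saving together with the full gain of spectral amplification.
2. We show that heavy ball momentum trades success probability for queries, down to the classical accelerated count.
3. We prove that this trade-off is optimal up to logarithms in the regime of Theorem 5.1. The proof allows arbitrary gates, many copies of the initial vector and adaptive choices of terms.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 discusses implementation, and Section 5 gives the lower bound. Proofs are in the appendix.

## 2. Algorithm

An algorithm has a data register $\mathbb C^d$ and an arbitrary workspace. It may apply any unitaries and measurements that do not depend on the instance. It accesses the instance in two ways.

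- A *term query* applies $V(C_i)=\sum_cV(c)\otimes\Pi_{i,c}$. Here $\Pi_{i,c}$ are the spectral projections of $C_i$, and $V(c)$ are workspace unitaries chosen by the algorithm. The index $i$ is classical and may depend on earlier measurements. A controlled $e^{\mathrm i\theta C_i}$ is one example.
- A *preparation call* applies a controlled $U_0$ or $U_0^*$, where the unitary $U_0$ maps a known vector $\star$ to $w_0$.

At the end, the algorithm either rejects, or accepts and outputs the data register.

A list of vectors in $\mathbb C^d$ is stored as their direct sum. We call a linear iteration on such lists *admissible* if each of its operations is of one of two types:

(a) a fixed contraction built from instance-independent operations and preparation calls;

(b) $V_i(C_i)M_i$ for a fresh uniform index $i$, where $\|V_i(c)\|\le1$ on $[0,1]$, and the $M_i$ are instance-independent with $\frac1n\sum_iM_i^*M_i\preceq I$.

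An individual $M_i$ may expand the norm. Only the mean square is constrained.

Fix a center $\mu\ge0$, a width $\delta>0$ and a damping $\ell\in(0,1]$, with $\Lambda=\mu+\delta\le2$. Define
$$b(c)=\mathrm i\,\frac{c-\mu}{\delta}+\ell\Big(1+\frac c\Lambda\Big),\qquad r(c)=\frac{b(c)-1}{b(c)+1}.\tag{3}$$
Then $|r|\le1$ on $[0,1]$. For small $\ell$, the function $r$ is close to $-1$ near $\mu$ and close to $1$ far from $\mu$. The epoch length and step size are
$$m=\Big\lceil\max\Big\{\ell n,\ \frac{\sqrt{6n\Lambda}}{\delta}\Big\}\Big\rceil,\qquad\eta=\frac1m .$$

The inner step acts on a *memory* $(x,y_1,\dots,y_n)$ and one more vector $\psi$, which we call a pulse. With $\bar y=\frac1n\sum_jy_j$ and a uniform index $i$, it computes
$$\begin{aligned}
h&=\frac{x-\bar y+\sqrt{2\eta}\,\psi}{1+\eta},&\psi^+&=\psi-\sqrt{2\eta}\,h,&z&=h+y_i,\\
x^+&=(I+\eta b(C_i))^{-1}z,&y_i^+&=z-x^+,&y_j^+&=y_j\quad(j\ne i).
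\end{aligned}\tag{4}$$
An *epoch* with input $v$ runs $m$ steps, each on a new pulse $v/\sqrt m$. Its output $v'$ is the sum of the outgoing pulses divided by $\sqrt m$. Once the memory has converged, $v'=r(C)v$ for every choice of indices.

We use epochs to run a whole circuit
$$F=G_kRG_{k-1}\cdots RG_0,\qquad R=\mathrm{diag}\big(r(C),\,r(C)^*,\,I\big),\tag{5}$$
where the $G_j$ are operations of type (a), possibly involving auxiliary qubits. Each occurrence of $R$ is a *stage* with its own memory. A stage uses $b$ on the first block, uses $\bar b$ on the second, and leaves the third unchanged. All stages share the sampled index, so one query serves them all.

> **Algorithm 1** VR Quantum Iteration
>
> **Parameters:** $\mu,\delta,\ell$ and an integer $S$
>
> **Input:** a vector $w_0$ and a circuit $F$ of the form (5)
>
> 1. Set all memories and $v_2,\dots,v_k$ to zero.
> 2. **for** $\tau=1,\dots,2S$ **do**
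>    - $v_1\leftarrow G_0w_0/\sqrt{2S}$.
>    - Run one epoch in every stage $j$, with input $v_j$, output $v_j'$ and common indices.
>    - $v_{j+1}\leftarrow G_jv_j'$ for $j<k$, and $o_\tau\leftarrow G_kv_k'$.
> 3. **return** $w=S^{-1/2}\sum_{\tau>S}o_\tau$.

## 3. Convergence Analysis

Expectations in this section treat the indices as independent and uniform, as in a classical analysis. The first lemma transfers such an analysis to the quantum algorithm.

**Lemma 3.1.** *An admissible iteration that maps the unit vector $w_0$ to $w$ can be run with one term query per operation of type (b). The run accepts with probability $E\|w\|^2$ and then outputs $E[ww^*]/E\|w\|^2$. Algorithm 1 is admissible.*

Next we consider one epoch of one stage. Let $N=m/\ell\ge n$ and $\gamma=e^{\ell/2}$, and define
$$\Psi=\Big(1+\frac1N\Big)\|x\|^2+\Big(1+\frac nN\Big)\sum_j\|y_j\|^2 .$$

**Lemma 3.2.** *For every $v$ there is a memory with $\Psi\le12\|v\|^2$ that an epoch with input $v$ always leaves unchanged, with output $r(C)v$. For an arbitrary memory and input, the value $\Psi'$ after an epoch satisfies*
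$$\gamma\,E\Psi'+E\|v'\|^2\le\Psi+\gamma\|v\|^2 .$$

The lemma rests on the inequality $C_i^2\preceq C_i$, which bounds the sampling variance in a direction by its energy. The term $\ell c/\Lambda$ in (3) damps each direction in proportion to the same energy. As a result, the step size depends on $\Lambda$ and not on $\|C\|$.

Summing over the stages gives linear convergence from every input.

**Lemma 3.3.** *Let $\ell\le1/k$, $0<\varepsilon\le1/2$ and $S=2k+\lceil\frac2\ell\log(7k/\varepsilon^2)\rceil$. For every $w_0$, Algorithm 1 satisfies*
$$E\|w-Fw_0/\sqrt2\|^2\le\varepsilon^2\|w_0\|^2 .$$
*Its number of term queries is*
$$2Sm=O\bigg(\Big(n+\frac{\sqrt{n\Lambda}}{\ell\delta}\Big)\log\frac k\varepsilon\bigg).$$

The additive term $n$ is paid once for the whole circuit, not once per stage. Taking $F$ to be amplitude amplification followed by a filter gives the main upper bound.

**Theorem 3.4.** *Let $\lambda$ be a simple eigenvalue of (1), at distance at least $\Delta$ from all the others. Suppose we are given $\Delta$, a number $0<\zeta\le|u^*w_0|$, and $\hat\lambda\in[0,1]$ with $|\hat\lambda-\lambda|\le\Delta/5$. Let $0<\epsilon<1$ and $L=\log(2/(\zeta\epsilon))$. There is an algorithm that accepts with probability at least $1/25$ and then outputs a state of fidelity at least $1-\epsilon$ with $u$. It uses $O(L^2/\zeta)$ preparation calls and*
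$$O\bigg(nL+\frac{\sqrt{n(\lambda+\Delta)}}{\zeta\Delta}\,L^2\bigg)$$
*term queries.*

The eigenvalue may lie anywhere in the spectrum, and the terms need not commute or be local. For the top eigenvalue we can also use Algorithm 1 as the stochastic gradient in a heavy ball recurrence.

**Theorem 3.5.** *In the setting of Theorem 3.4, let $\lambda$ be the largest eigenvalue. Let $s\ge1$ satisfy $4s^2\Delta\le\lambda$, and put $L_s=\log(2s/(\zeta\epsilon))$. There is an algorithm that accepts with probability at least $\exp(-O(sL_s))$ and then has fidelity at least $1-\epsilon$. It uses one preparation call and*
$$O\bigg(\Big(sn+\frac{\sqrt{n\lambda}}{s\Delta}\Big)L_s^2\bigg)$$
*term queries.*

If $n\lambda\ge16$ and $\Delta\le\sqrt{\lambda/n}$, we may take $s=s_*=(\lambda/n)^{1/4}\Delta^{-1/2}$. The count is then $\tilde O(n^{3/4}\lambda^{1/4}/\sqrt\Delta)$, the classical accelerated rate. The ratio (2) does not register the price, because rescaling $w$ leaves it unchanged.

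## 4. Practical Considerations

The index can be drawn with $O(\log(nm))$ gates, as follows.

1. Adjoin a register $|+\rangle=n^{-1/2}\sum_i|i\rangle$.
2. Move the table entry $y_j$ to the label $z$ when $j=i$. That label now holds $n^{-1/2}\sum_i|i\rangle\otimes y_i$, whose component along $|+\rangle$ is $\bar y$.
3. Controlled on $|+\rangle$, apply $(x,\bar y,\psi)\mapsto(x-h,\ h+\bar y,\ \psi^+)$. This map is orthogonal by (7) below.
4. Reject on the first of these three labels, and otherwise measure $i$.

The outcome selects a term from classical storage. The method thus needs measurements during the circuit, but no quantum random access memory. The labels occupy $O(\log(nmkS))$ qubits.

If $C_i$ is a multiple of a projection, our query needs two controlled reflections, to compute and uncompute the eigenvalue. For example, let $H=\sum_{j=1}^n\alpha_jP_j$ be a sum of Pauli strings with $\sum_j|\alpha_j|=1$. Split the $j$th summand of
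$$\frac{I+H}{2}=\sum_j|\alpha_j|\,\frac{I+\mathrm{sign}(\alpha_j)P_j}{2}$$
into $\lceil n|\alpha_j|\rceil$ equal pieces, and pad with zeros. This writes $(I+H)/4$ in the form (1) with $2n$ terms. Under the assumptions of Theorem 3.4, an eigenstate of $H$ with gap $\Delta$ then takes $\tilde O(n+\sqrt n/(\zeta\Delta))$ controlled Pauli strings, against $\tilde O(n/(\zeta\Delta))$ through the standard block encoding.

For other terms, the cost of synthesizing a query must be added. We claim no advantage over classical PCA when the data vectors are stored explicitly.

## 5. Lower Bound

We now show that the loss of success probability in Theorem 3.5 is unavoidable.

**Theorem 5.1.** *There are absolute constants $n_0,c_0>0$ with the following property. Let $n\ge n_0$, $25/n\le\bar\lambda\le1$, $Q\ge1$ and $0<p\le1$. Put $L=\log(20Q^2/p)$, and suppose that*
$$0<\Delta\le\frac{\sqrt{\bar\lambda/n}}{48L^2}.$$
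*Then there are a dimension $d$ and a number $\lambda\in[\bar\lambda/11,\bar\lambda]$ for which the following holds.*

*Consider the instances (1) whose largest eigenvalue equals $\lambda$, is simple and has gap at least $\Delta$, and for which $|u^*w_0|\ge1/2$. Suppose that on each of them an algorithm makes at most $T$ term queries and $Q$ preparation calls, accepts with probability at least $p$, and then has fidelity at least $0.9$ with $u$. Then*
$$T\ge c_0\,\frac{\sqrt{n\bar\lambda}}{\Delta\,L\log n}.$$
*The same statement holds with the smallest eigenvalue in place of the largest.*

For constant $\zeta$, $\epsilon$, $p$ and $Q$, this matches Theorem 3.4 within a factor $O(\log n)$. Allowing polynomially many preparation calls weakens the bound by one more logarithm. For $p=e^{-s}$, it matches Theorem 3.5 up to logarithms, until $s$ is within a logarithmic factor of $s_*$. In particular, the classical accelerated count requires $Q/p\ge\exp(\tilde\Omega(s_*))$.

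The proof has two steps. We first add to the instance a randomly oriented block of infinitesimal initial weight. To first order, every algorithm acts on this block as a linear iteration on a single vector, however many copies it holds (Lemma A.2).

We then give the block a parameter $\varphi$ that moves an eigenvalue of $C$ but no eigenvalue of any $C_i$. The response of the iteration is analytic in $\varphi$. A bound taken query by query would allow growth at rate $T$ off the real axis. The actual rate is $O(T\log n/\sqrt n)$ (Lemma A.1), which is too slow to separate one eigenvalue from an interval of its neighbors.

## 6. Conclusion

A ratio of expectations is the exact error of a stochastic iteration whose samples are drawn by measurement. This brings variance reduction to quantum eigenvector preparation, where it saves a factor of up to $\sqrt n$ on top of spectral amplification. In the regime of Theorem 5.1, any further polynomial saving, including that of momentum, forces $Q/p$ to be exponentially large in that saving, up to logarithms. We have not determined the optimal dependence on a small overlap, and the lower bound does not cover rank-one terms.

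## References

- Belovs, A., Jeffery, S., and Yolcu, D. Taming quantum time complexity. *Quantum*, 2024.
- Bennett, C., Bernstein, E., Brassard, G., and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Boyer, M., Brassard, G., Høyer, P., and Tapp, A. Tight bounds on quantum searching. *Fortschr. Phys.*, 1998.
- Campbell, E. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
- Chen, B., Gao, M., Wang, X., and Zhou, S. Optimal query complexity for ground-state preparation. arXiv:2609.35668, 2026.
- Defazio, A. A simple practical accelerated method for finite sums. *NIPS*, 2016.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P., and Sidford, A. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.
- Jeffery, S., Somma, R., Witteveen, F., and de Wolf, R. Optimal ground-state preparation with a guiding state. arXiv:2609.38091, 2026.
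- Jin, Y. and Sidford, A. Principal component projection and regression in nearly linear time through asymmetric SVRG. *NeurIPS*, 2019.
- Kim, C. and Klabjan, D. Stochastic variance-reduced heavy ball power iteration. arXiv:1901.08179, 2019.
- King, R., Low, G. H., Babbush, R., Somma, R., and Rubin, N. Quantum simulation with sum-of-squares spectral amplification. *Phys. Rev. Lett.*, 2026.
- Lin, L. and Tong, Y. Near-optimal ground state preparation. *Quantum*, 2020.
- Ma, F. and Huang, H.-Y. How to construct random unitaries. *STOC*, 2025.
- Mishchenko, K. and Richtárik, P. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535, 2019.
- Mohammadipour, P. and Li, X. MLMC-qDRIFT: Multilevel variance reduction for randomized quantum Hamiltonian simulation. arXiv:2604.26865, 2026.
- Shamir, O. A stochastic PCA and SVD algorithm with an exponential convergence rate. *ICML*, 2015.
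- Somma, R. and Boixo, S. Spectral gap amplification. *SIAM J. Comput.*, 2013.
- Thibodeau, M. and Clark, B. Nearly-frustration-free ground state preparation. *Quantum*, 2023.
- Wang, X., Zhang, Y., Hazra, S., Li, T., Shao, C., and Chakraborty, S. Randomized quantum singular value transformation. arXiv:2510.06851, 2025.
- Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. Accelerated stochastic power iteration. *AISTATS*, 2018.
- Zlokapa, A., Allen, R., and Harrow, A. Optimal lower bounds for Hamiltonian simulation. arXiv:2607.19852, 2026.

## A. Supplementary Material

For a random vector $v$, write $\|v\|_2=(E\|v\|^2)^{1/2}$.

### A.1. Main Results

We first record three scalar bounds. Let $r_0$ be the function (3) with $\ell=0$, so that $|r_0|=1$. For $c\in[0,1]$,
$$1+\frac c\Lambda\le2|1+b(c)|^2,\qquad|r(c)-r_0(c)|\le4\ell,\qquad\eta^2|b(c)|^2\le\frac1n\Big(1+\frac c\Lambda\Big).\tag{6}$$
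Indeed, put $\xi=(c-\mu)/\delta$. Then $c/\Lambda\le\max\{1,|\xi|\}$ and $|1+b|^2\ge1+\xi^2$. This gives the first bound, and also
$$|r-r_0|\le\frac{2\ell(1+c/\Lambda)}{1+\xi^2}\le4\ell .$$
The real and imaginary parts of $b$ both have magnitude at most $(c+\Lambda)/\delta$. Since $c+\Lambda\le3$, we get $|b|^2\le6(c+\Lambda)/\delta^2$. The third bound follows from $\eta^2\le\delta^2/(6n\Lambda)$.

**Proof of Lemma 3.1.** A contraction is implemented by a unitary dilation, rejecting if the dilation qubit flips. For type (b), first measure with the Kraus operators $M_i/\sqrt n$, completed by a rejecting outcome. Then query $C_i$ with a dilation of $V_i$. After $T$ such operations, the accepted branch with outcomes $i_1,\dots,i_T$ holds $n^{-T/2}w(i_1,\dots,i_T)$. Summing over the branches gives the unnormalized state $E[ww^*]$.

For the step (4), substituting $x=(1+\eta)h+\bar y-\sqrt{2\eta}\,\psi$ gives
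$$\|x-h\|^2+\|h+\bar y\|^2+\|\psi^+\|^2=\|x\|^2+\|\bar y\|^2+\|\psi\|^2 .\tag{7}$$
Let $Y=\sum_j\|y_j\|^2$. Since $E\|z\|^2=\|h+\bar y\|^2-\|\bar y\|^2+Y/n$, we obtain
$$E\|z\|^2+\|\psi^+\|^2\le\|x\|^2+\|\psi\|^2+Y/n .\tag{8}$$
Also $E\sum_{j\ne i}\|y_j\|^2=(1-1/n)Y$. Hence the maps $M_i:(x,y,\psi)\mapsto(z,(y_j)_{j\ne i},\psi^+)$ satisfy the condition in (b). The map $z\mapsto(x^+,y_i^+)$ is a function of $C_i$, and it is a contraction because $\operatorname{Re}b\ge0$.

Both properties persist under direct sums over stages and with identity blocks. Splitting a vector into $m$ or $2S$ normalized portions is an isometry, and the normalized sums are contractions. So Algorithm 1 is admissible. ∎

**Proof of Lemma 3.2.** Take $x=\sqrt2(I+b(C))^{-1}v$ and $y_j=\eta b(C_j)x$. Since $b$ is affine, $\bar y=\eta b(C)x$. With $\psi=\sqrt\eta\,v$, the step gives $h=x$, $x^+=x$, $y_i^+=y_i$ and $\psi^+=r(C)\psi$ for every $i$. Moreover $\|x\|^2\le2\|v\|^2$, and (6) gives
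$$Y\le x^*(I+C/\Lambda)x\le4\|v\|^2 .$$
Both weights in $\Psi$ are at most 2, so $\Psi\le12\|v\|^2$.

Now take an arbitrary memory. We have $z=x^++y_i^+$ and $y_i^+=\eta b(C_i)x^+$. Using $\eta\ell=1/N$ and (6),
$$\begin{aligned}
\|z\|^2&=\|x^+\|^2+\|y_i^+\|^2+\frac2N\,(x^+)^*\Big(I+\frac{C_i}\Lambda\Big)x^+\\
&\ge\Big(1+\frac1N\Big)\|x^+\|^2+\Big(1+\frac nN\Big)\|y_i^+\|^2 .
\end{aligned}$$
The other table entries contribute $(1+n/N)(1-1/n)Y$ to $E\Psi^+$. Together with (8), this yields
$$E\Psi^++\|\psi^+\|^2\le\Psi-\frac{\|x\|^2+Y}{N}+\|\psi\|^2\le e^{-1/(2N)}\Psi+\|\psi\|^2 .$$
Multiply the inequality for step $t$ by $e^{t/(2N)}\in[1,\gamma]$, take expectations, and sum over $t\le m$. The squared norms of the incoming pulses sum to $\|v\|^2$. Those of the outgoing pulses sum to at least $\|v'\|^2$, by Cauchy–Schwarz. This gives the claimed inequality.

The same proof applies to $\bar b$.  On the third block of $R$ the memory stays zero, and the inequality is trivial. ∎

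**Proof of Lemma 3.3.** By Lemma 3.2, the algorithm has a stationary configuration. In it, $v_1=G_0w_0/\sqrt{2S}$, $v_{j+1}=G_jRv_j$, each memory is the fixed one for its input, and $o_\tau=Fw_0/\sqrt{2S}$. This configuration is stationary for every index sequence. The deviations from it therefore follow the same linear recurrence with $v_1=0$.

Evaluate the following quantity on the deviations at the start of an epoch:
$$\mathcal L=\sum_{j=1}^k\gamma^{-2j}\big(\Psi_j+\gamma\|v_j\|^2\big).$$
All stationary inputs have norm at most $\|w_0\|/\sqrt{2S}$, and $\gamma\le2$. So initially $\mathcal L\le7k\|w_0\|^2/S$. Lemma 3.2 and $\|G_j\|\le1$ give, conditionally on the past,
$$\gamma E\mathcal L'+\gamma^{-2k}E\|v_k'\|^2\le\sum_j\gamma^{-2j}\big(\gamma E\Psi_j'+E\|v_j'\|^2\big)\le\mathcal L .$$
For $\tau>S$, the mean squared deviation of $o_\tau$ is thus at most $7k\gamma^{2k-S}\|w_0\|^2/S$. By Minkowski's inequality,
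$$E\|w-Fw_0/\sqrt2\|^2\le7k\gamma^{2k-S}\|w_0\|^2\le\varepsilon^2\|w_0\|^2 .$$
The count follows from $S=O(\ell^{-1}\log(k/\varepsilon))$ and $\sqrt{6n\Lambda}/\delta\ge1$. ∎

**Proof of Theorem 3.4.** Take $\mu=\hat\lambda$ and $\delta=2\Delta/5$, so that $\Lambda\le\lambda+\Delta$. Then $|\lambda-\mu|\le\delta/2$, while every other eigenvalue is at distance at least $2\delta$ from $\mu$.

A *test* consists of a Hadamard gate on an auxiliary qubit, a controlled $r(C)$, and another Hadamard gate. On an eigenvector with eigenvalue $c$, it sends $|0\rangle$ to
$$\frac{b(c)|0\rangle+|1\rangle}{1+b(c)} .$$
Let $\mathcal T$ consist of tests on $q$ qubits, with $q$ odd. Let $\Pi$ project onto the strings with a majority of ones, and put $\beta=(4/5)^{q/4}$.

For an eigenvalue $c\ne\lambda$, the outcome 1 has weight at most $1/5$, with or without damping. Hence $\|\Pi\mathcal T|0\rangle\|^2\le2^q5^{-q/2}=\beta^2$. For $c=\lambda$ and $r_0$ in place of $r$, the outcome 0 has weight at most $1/5$, so the same bound holds for $I-\Pi$. This has two consequences.

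- With $r_0$, the unitary $\mathcal T^*(I-2\Pi)\mathcal T$ acts on $|0\rangle\otimes\mathbb C^d$ as $I-2uu^*$, up to error $2\beta$.
- The filter $\langle0|\mathcal T^*\Pi\mathcal T|0\rangle$ is a function of $C$. With either $r$ or $r_0$, it is at most $\beta^2$ on $u^\perp$. With $r_0$, it is at least $1-\beta^2$ on $u$.

Let $M=\lceil1/\zeta\rceil$ and $\sin\vartheta=|u^*w_0|$. Choose $t=0$ with probability $1/2$, and otherwise choose $t$ uniformly from $\{0,\dots,M-1\}$. For the uniform choice, Boyer et al. (1998) compute
$$E\sin^2((2t+1)\vartheta)=\frac12-\frac{\sin4M\vartheta}{4M\sin2\vartheta},$$
which is at least $1/4$ when $\vartheta\le\pi/4$. For $\vartheta>\pi/4$, the choice $t=0$ gives at least $1/2$. The overall mean is therefore at least $1/8$.

Let $F$ apply $t$ Grover iterations, each made of the approximate reflection and $I-2w_0w_0^*$, and then the filter. After padding with idle stages, $F$ has the form (5) with $k=2qM$. Set $\ell=1/(100k)$. Replacing each $r$ by $r_0$ and using (6),
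$$|u^*Fw_0|\ge|\sin((2t+1)\vartheta)|-2\beta M-0.04 .$$
The filter, with $r$ itself, gives $\|(I-uu^*)Fw_0\|\le\beta^2$.

Let $\varepsilon=\sqrt\epsilon/100$, and choose $q=O(L)$ so that $2\beta M\le0.01$ and $\beta^2\le\varepsilon$. Lemma 3.3, with the expectation now including $t$, gives
$$\|u^*w\|_2\ge\frac{8^{-1/2}-0.05}{\sqrt2}-\varepsilon\ge\frac15,\qquad\|(I-uu^*)w\|_2\le2\varepsilon .$$
Lemma 3.1 turns these bounds into the stated probability and fidelity. The query count follows from $k=O(L/\zeta)$. In each of the $2S=O(L^2/\zeta)$ epochs, all reflections about $w_0$ are performed by two preparation calls, controlled on the stage label. ∎

**Proof of Theorem 3.5.** Let $\nu=\hat\lambda-4\Delta/5$. All other eigenvalues lie in $[0,\nu]$, and $3\Delta/5\le\lambda-\nu\le\Delta$. Take $\delta=2s^2\Delta$, $\mu=\nu+\delta$ and $\ell=1/4$, so that $\Lambda\le2\lambda$. Define
$$D(c)=|1+b(c)|^2=\Big(\frac54+\frac{c}{4\Lambda}\Big)^2+\frac{(c-\mu)^2}{\delta^2}.$$
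On $[0,\lambda]$ we have $D'\le\frac3{4\Lambda}-\frac1\delta\le-\frac1{4\delta}$. Also $D(\nu)\le13/4$. Therefore $B=D(\nu)D(C)^{-1}$ has an eigenvalue $\cosh\theta\ge1+3/(130s^2)$ at $u$, and its other eigenvalues lie in $[0,1]$. In particular $\theta=\Omega(1/s)$.

The matrix $D(C)^{-1}=(I-r(C))^*(I-r(C))/4$ is a circuit with two stages. Let $X_0,X_1,\dots$ be independent copies of the linear map of Algorithm 1 for this circuit, multiplied by $\sqrt2D(\nu)$. By Lemma 3.3, we can ensure $\|(X_t-B)v\|_2\le\varepsilon\|v\|$ for every fixed $v$, at a cost of
$$O\bigg(\Big(n+\frac{\sqrt{n\lambda}}{s^2\Delta}\Big)\log\frac1\varepsilon\bigg)$$
queries each. Run the heavy ball recurrence
$$w_{t+1}=2X_tw_t-w_{t-1},\qquad w_{-1}=0,$$
for $k$ steps. With $U_t$ the Chebyshev polynomials of the second kind,
$$w_t=U_t(B)w_0+2\sum_{j<t}U_{t-1-j}(B)(X_j-B)w_j .$$
We have $\|U_t(B)\|\le(t+1)e^{t\theta}$ and $U_t(\cosh\theta)\ge e^{t\theta}$, and $|U_t|\le t+1$ on $[0,1]$. Suppose $4\varepsilon k^3\le1$. Since $X_j$ is independent of $w_j$, induction on $t\le k$ gives
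$$\|w_t-U_t(B)w_0\|_2\le4\varepsilon k^3e^{t\theta},\qquad\|w_t\|_2\le2(t+1)e^{t\theta}.$$
Choose $k=O(sL_s)$ with $(k+1)e^{-k\theta}\le\zeta\sqrt\epsilon/4$, and set $4\varepsilon k^3=\zeta\sqrt\epsilon/4$. Then
$$\|u^*w_k\|_2\ge\tfrac34\zeta e^{k\theta},\qquad\|(I-uu^*)w_k\|_2\le\tfrac12\zeta\sqrt\epsilon\,e^{k\theta},$$
so the ratio (2) is at most $\epsilon$.

Each step becomes admissible after division by 14. First map $(w_t,w_{t-1})$ to $(w_t/\sqrt2,\,w_t/\sqrt2,\,w_{t-1})$ and apply Algorithm 1 to the first entry. Then apply the contraction
$$(z_1,z_2,z_3)\mapsto\big(4D(\nu)z_1-z_3,\ \sqrt2z_2\big)/14 .$$
By Lemma 3.1, the acceptance probability is at least $14^{-2k}\zeta^2/2$. ∎

**Proof of Theorem 5.1.** We construct a family of blocks, embed several of them at random, and apply Lemma A.2.

*The blocks.* Let $\mathcal G=\mathbb Ce_0\oplus\mathbb Ce_1\oplus\mathbb C^{n-1}$. In the last summand take real unit vectors $f_1,\dots,f_n$ with $f_i^Tf_j=-1/(n-1)$ for $i\ne j$. Then $\sum_if_i=0$ and $\frac1n\sum_if_if_i^T=I/(n-1)$. With $\sigma=\sqrt{\bar\lambda}$, define
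$$g_i(\varphi)=\cos\varphi\,f_i+\sin\varphi\,e_1,\qquad J_i(\varphi)=[\,e_0\ \ g_i(\varphi)\,],$$
$$C_i(\varphi)=\frac14(\sigma I+e_0g_i^T)^T(\sigma I+e_0g_i^T)=\frac{\sigma^2}4I+J_iHJ_i^T,\qquad H=\frac14\begin{pmatrix}0&\sigma\\\sigma&1\end{pmatrix}.\tag{9}$$
For real $\varphi$, the matrix $J_i$ is an isometry and $0\preceq C_i(\varphi)\preceq I$.

Let $\varphi\in[2/\sqrt n,5/\sqrt n]$, so that $y=\sin\varphi\in[1/\sqrt n,\sigma]$. The average of the terms is
$$\frac14\begin{pmatrix}\sigma^2&\sigma y\\\sigma y&\sigma^2+y^2\end{pmatrix}\oplus\frac14\Big(\sigma^2+\frac{1-y^2}{n-1}\Big)I .$$
The first summand has eigenvalues $\lambda_\pm=\frac14\big(\sqrt{\sigma^2+y^2/4}\pm y/2\big)^2$, both in $[\bar\lambda/11,\bar\lambda]$. They satisfy
$$\pm\frac{d\lambda_\pm}{d\varphi}=\frac{\lambda_\pm\cos\varphi}{\sqrt{\sigma^2+y^2/4}}\ge\frac\sigma{24}.\tag{10}$$
The remaining eigenvalue lies in $[\sigma^2/4,(\sigma^2+1/n)/4]$, which is between every value of $\lambda_-$ and every value of $\lambda_+$. The eigenvector of $\lambda_+$ has squared overlap at least $1/2$ with $e_1$, and that of $\lambda_-$ has the same with $e_0$.

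For the largest eigenvalue set $(e_*,c_*)=(e_1,0)$. For the smallest set $(e_*,c_*)=(e_0,1)$.

*The instances.* Given a finite list of real parameters $\varphi_j$ and positive weights $\pi_j$ summing to one, let $W=(W_0,W_1,\dots)$ be a Haar random isometry from $\bigoplus_j\mathcal G$ into $\star^\perp\subset\mathbb C^d$. Set
$$\begin{gathered}
C_i=c_*I+\sum_jW_j\big(C_i(\varphi_j)-c_*I\big)W_j^*,\\
w_0=\sum_j\sqrt{\pi_j}\,W_je_*,\qquad U_0=I-(\star-w_0)(\star-w_0)^* .
\end{gathered}\tag{11}$$

Let $\theta=1/L$ and $\rho=48L^2\Delta/\sigma\le1/\sqrt n$. Let $\Omega$ be the image of the strip $0<\operatorname{Re}z<1$ under $z\mapsto3/\sqrt n+\rho\cosh z$. It is the interior of an ellipse with the segment $[3/\sqrt n-\rho,\,3/\sqrt n+\rho]$ removed. On its closure, $|\varphi|\le5/\sqrt n$ and $|\operatorname{Im}\varphi|\le2\rho$.

Put $\varphi_0=3/\sqrt n+\rho\cosh\theta$. The function $\operatorname{Re}z$ is harmonic on $\Omega$, and equals 0 on the segment and 1 on the ellipse. So harmonic measure from $\varphi_0$ gives mass $\theta$ to the ellipse. On the segment it equals $(1-\theta)\omega$ for a probability measure $\omega$.

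Take $\pi_0=1/2$, and let $(\varphi_j,\pi_j)_{j\ge1}$ be a discretization of $\omega/2$ on a fine grid in the segment. By (10), the desired eigenvector lies in block 0 and has gap at least
$$\frac\sigma{24}\,\rho(\cosh\theta-1)\ge\Delta .$$
Its eigenvalue does not depend on $W$, and $|u^*w_0|^2\ge1/4$.

*The bound.* We may assume $T\le\sqrt{n\bar\lambda}/\Delta$, so that the grid and then $d$ can be chosen independently of the algorithm. Let $p'\ge p$ be the acceptance probability averaged over $W$. In the notation of Lemma A.2, correctness gives $P_0\ge0.9p'$ and $\sum_{j\ge1}P_j\le0.1p'$. For a fine enough grid and large enough $d$, that lemma yields
$$q(\varphi_0)\ge1.7p',\qquad\int q\,d\omega\le0.3p' .$$
Since $\log q$ is subharmonic, harmonic measure and Jensen's inequality give
$$1.7p'\le(0.3p')^{1-\theta}\Big(6Q^2\exp\big(2c_1\rho T\log n/\sqrt n\big)\Big)^{\theta}.$$
Taking logarithms,
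$$\log\frac{17}3\le\frac1L\Big(L+\frac{2c_1\rho T\log n}{\sqrt n}\Big).$$
As $\log(17/3)>1.7$, we conclude that $T\ge0.35L\sqrt n/(c_1\rho\log n)$. Substituting $\rho$ proves the theorem. ∎

### A.2. Technical Lemmas

**Lemma A.1.** *Let $\mathcal K$ be a Hilbert space. For $t\le T$, let $(E_{t,i})_{i\le n}$ be orthogonal projections on $\mathcal K$ that sum to $I$, and suppose that all the $E_{t,i}$ commute. Let $Z_t$ be unitaries on $\mathcal K\otimes\mathbb C^2$. For complex $\varphi$, put*
$$\Gamma_t=\sum_iE_{t,i}\otimes J_i(\varphi),\qquad\Gamma_t^\flat=\sum_iE_{t,i}\otimes J_i(\varphi)^T,$$
*and let $\Phi_t=\Phi_{t-1}+\Gamma_t(Z_t-I)\Gamma_t^\flat\Phi_{t-1}$ in $\mathcal K\otimes\mathcal G$. If $n\ge n_0$ and $|\varphi|\le5/\sqrt n$, then for an absolute constant $c_1$,*
$$\|\Phi_T\|^2\le3\exp\Big(c_1|\operatorname{Im}\varphi|\,\frac{T\log n}{\sqrt n}\Big)\|\Phi_0\|^2 .$$

**Proof.** Let $a=|\operatorname{Im}\varphi|$. Consider a window of at most $w=\lceil n/\log^2n\rceil\le n/2$ steps, numbered from 1. Let $\mathcal M$ be the largest value of $\|\Phi_t\|^2$ in the window, including $t=0$.

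Write $\alpha_t=(Z_t-I)\Gamma_t^\flat\Phi_{t-1}$, so that $\|\alpha_t\|^2=O(\mathcal M)$. Let $\beta_t\in\mathcal K$ be the second component of $\alpha_t$, and let $s_t\in\mathcal K$ be the $e_1$ component of $\Phi_t$. Then $s_t=s_{t-1}+\sin\varphi\,\beta_t$.

Unitarity of $Z_t$ gives $2\operatorname{Re}\langle\Gamma_t^\flat\Phi_{t-1},\alpha_t\rangle+\|\alpha_t\|^2=0$. Also $\Gamma_t^*\Gamma_t=I\otimes\mathrm{diag}(1,\cosh2a)$. Hence
$$\|\Phi_t\|^2-\|\Phi_{t-1}\|^2=2\operatorname{Re}\big\langle(\Gamma_t^*-\Gamma_t^\flat)\Phi_{t-1},\alpha_t\big\rangle+(\cosh2a-1)\|\beta_t\|^2 .$$
We have $|\operatorname{Im}\sin\varphi|=O(a)$, while $|\operatorname{Im}\cos\varphi|$ and $\cosh2a-1$ are $O(a/\sqrt n)$. So for a number $\kappa=O(a)$ that does not depend on $t$,
$$\|\Phi_t\|^2-\|\Phi_{t-1}\|^2=\operatorname{Re}\big(\kappa\langle s_{t-1},\beta_t\rangle\big)+O(a\mathcal M/\sqrt n).\tag{12}$$

We claim that every interval $A$ of steps in the window satisfies
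$$\Big\|\sum_{t\in A}\beta_t\Big\|^2=O(|A|\,\mathcal M).\tag{13}$$
Project onto a joint eigenspace of the $E_{t,i}$. This fixes a sequence of indices $i_t$. Let $b_i$ be the sum of the projected $\beta_t$ over those $t\in A$ with $i_t=i$. Across $A$, the $\mathbb C^{n-1}$ component of the projected state changes by $\cos\varphi\sum_ib_i\otimes f_i$. At most $|A|\le n/2$ of the $b_i$ are nonzero, so
$$\Big\|\sum_ib_i\otimes f_i\Big\|^2=\frac{n\sum_i\|b_i\|^2-\|\sum_ib_i\|^2}{n-1}\ge\frac{\|\sum_ib_i\|^2}{2|A|}.$$
Now sum over the joint eigenspaces. The total change of the state has squared norm at most $4\mathcal M$, and $|\cos\varphi|\ge1/2$. This proves (13).

For any initial part of the window,
$$\sum_t\langle s_{t-1},\beta_t\rangle=\Big\langle s_0,\sum_t\beta_t\Big\rangle+\overline{\sin\varphi}\sum_{t'<t}\langle\beta_{t'},\beta_t\rangle .$$
By (13), the first term is $O(\sqrt w\,\mathcal M)$. In the double sum, assign each pair to the dyadic interval whose two halves separate it. By (13), an interval of length $l$ contributes $O(l\mathcal M)$, so the double sum is $O(w\mathcal M\log n)$.

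Since $\sqrt w\le w\log n/\sqrt n$ and $|\sin\varphi|=O(1/\sqrt n)$, summing (12) gives
$$\mathcal M\le\|\Phi_0\|^2+\tau\mathcal M,\qquad\tau=O\big(aw\log n/\sqrt n\big).$$
Here $\tau=O(1/\log n)$, so $\tau\le1/2$ for $n\ge n_0$, and $\mathcal M\le e^{2\tau}\|\Phi_0\|^2$. Multiplying over at most $T/w+1$ windows completes the proof. ∎

**Lemma A.2.** *Fix $n\ge n_0$, $T$, $Q$ and a list $(\varphi_j,\pi_j)$. Run an algorithm with $T$ term queries and $Q$ preparation calls on the random instance (11). Let $P_j$ be the probability that it accepts with its output in the range of $W_j$. There is an entire Hilbert-space-valued function whose squared norm $q$ has the following properties.*

1. *$P_j=\pi_jq(\varphi_j)+o(1)$ as $d\to\infty$, uniformly over algorithms.*
2. *$q(\varphi)\le6Q^2\exp(c_1|\operatorname{Im}\varphi|\,T\log n/\sqrt n)$ for $|\varphi|\le5/\sqrt n$.*
3. *On the real line, $q$ is Lipschitz with a constant that depends only on $T$ and $Q$.*

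*In particular, $\log q$ is subharmonic or identically $-\infty$.*

**Proof.** Purify the algorithm and defer its measurements, and let $\mathcal A$ be the resulting workspace. The index of query $t$ is held in a record register $I_t$. That query and all later operations commute with the basis projections of $I_t$.

Below, $O(\cdot)$ may depend on $n,T,Q$ and the list, but not on $d$ or the algorithm. Errors of states are measured in $\|\cdot\|_2$.

Let $\mathcal N$ be the orthogonal complement of $\star$ and the range of $W$, and let $D=\dim\mathcal N$. Add to the terms (11) a *probe* block with a real parameter $\varphi$, embedded by a Haar isometry $W_+:\mathcal G\to\mathcal N$. Replace the initial vector, also in $U_0$, by
$$w_\varepsilon=\sqrt{1-\varepsilon^2}\,w_0+\varepsilon W_+e_* .$$
Let $P_+(\varphi,\varepsilon)$ be the probability of accepting with output in the range of $W_+$. We compute it in two ways.

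Both computations use the following fact. If $\psi$ is independent of $W_+$ given $W$, then
$$E\|W_+^*\psi\|^2\le\frac{\dim\mathcal G}{D}\,E\|\psi\|^2 .$$
Replacing the queries one at a time therefore shows that a block of zero initial weight changes every intermediate state by $o(1)$. The states have an $o(1)$ component in such a block.

*First computation.* Let $\varphi=\varphi_j$, $\pi_j'=(1-\varepsilon^2)\pi_j+\varepsilon^2$ and $\sin^2\vartheta=\varepsilon^2/\pi_j'$. Set
$$W_j'=\cos\vartheta\,W_j+\sin\vartheta\,W_+,\qquad W_+'=-\sin\vartheta\,W_j+\cos\vartheta\,W_+ .$$
This rotation preserves the joint Haar law. It also preserves the terms, because the two blocks are equal. In the new coordinates, $W_+'$ has zero initial weight, and the other weights have changed by $O(\varepsilon^2)$. Since $W_+=\sin\vartheta\,W_j'+\cos\vartheta\,W_+'$,
$$P_+(\varphi_j,\varepsilon)=\varepsilon^2P_j/\pi_j+O(\varepsilon^3)+o(1).\tag{14}$$

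*Second computation.* Condition on $W$, and put $v=\star-w_0$. The preparation unitary for $w_\varepsilon$ is
$$U_0+\varepsilon\big(W_+e_*v^*+ve_*^*W_+^*\big)+O(\varepsilon^2).$$
Expand the final state to first order in $\varepsilon$. The term of order zero has an $o(1)$ component in the probe. The term of order one is a sum over the $Q$ preparation calls.

Up to $o(1)$, the state before each call is that of the run without the probe. So $ve_*^*W_+^*$ contributes $o(1)$. The operator $W_+e_*v^*$ creates a vector $\chi\otimes W_+e_*$, where $\chi\in\mathcal A$ has norm at most $\sqrt2$ and is independent of $W_+$ and $\varphi$. The rest of the algorithm, with $\varepsilon=0$, then acts on this vector.

We next remove $W_+$ from the description of this action. Let $\mathcal K$ be the space of linear maps $X:\mathcal N\to\mathcal A\otimes\mathbb C^d$, with squared norm $\|X\|_F^2/D$. The map
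$$\mathcal I(X\otimes g)=XW_+g$$
is an isometry from $\mathcal K\otimes\mathcal G$ into random states. Let $\iota$ be the inclusion of $\mathcal N$ in $\mathbb C^d$. Let $P$ be the projection of $\mathcal K$ onto $\{\chi\otimes\iota:\chi\in\mathcal A\}$, a subspace that we identify with $\mathcal A$. We claim that
$$\big\|W_+^*\,\mathcal I\Phi-(P\otimes I)\Phi\big\|_2=O(D^{-1/2})\|\Phi\|.\tag{15}$$
Indeed, let $\xi,\xi'$ be distinct columns of $W_+$, and let $M$ be a traceless operator on $\mathcal N$. Then
$$E|\xi^*M\xi|^2=\frac{\|M\|_F^2}{D(D+1)},\qquad E|\xi'^*M\xi|^2\le\frac{\|M\|_F^2}{D(D-1)} .$$
Expand $\Phi$ in orthonormal bases of $\mathcal A$ and $\mathcal G$, and compress each coefficient to $\mathcal N$. The scalar parts of the coefficients give exactly $(P\otimes I)\Phi$. Summing the displayed bounds over the traceless parts gives (15), with a constant independent of $\dim\mathcal A$.

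Under $\mathcal I$, every operation independent of $W_+$ acts on $\mathcal K$ alone, by left multiplication. A query to term $i$ equals
$$V(C_i)+W_+\big(V(C_i(\varphi))-V(c_*)\big)W_+^*,$$
where $C_i$ is the term without the probe. The unitary $V(C_i)$ preserves $P\mathcal K$ and acts there as $V(c_*)$. By (15), the query therefore agrees up to $o(1)$ with the unitary that applies $V(C_i(\varphi))$ on $P\mathcal K\otimes\mathcal G$ and $V(C_i)\otimes I$ on its complement. By (9),
$$V(C_i(\varphi))=V(\sigma^2/4)\big[I+J_i(Z-I)J_i^T\big],\qquad Z=V(\sigma^2/4)^{-1}\,V(\sigma^2I/4+H).$$
Extend $Z$ by the identity outside $P\mathcal K\otimes\mathbb C^2$. Each query, controlled by its record, is then a step of the form in Lemma A.1 followed by a unitary on $\mathcal K$. Neither $Z$ nor that unitary depends on $\varphi$.

Let $\Phi(\varphi)$ be the sum of the $Q$ vectors $(\chi\otimes\iota)\otimes e_*$, each evolved to the end by these operations. Let $\Pi_{\rm acc}$ be the accepting projection, and define
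$$q(\varphi)=E_W\big\|(\Pi_{\rm acc}P\otimes I)\Phi(\varphi)\big\|^2 .$$
For real $\varphi$ all the operations are unitary, so their errors add. One more use of (15) gives
$$P_+(\varphi,\varepsilon)=\varepsilon^2q(\varphi)+O(\varepsilon^3)+o(1).$$
Compare this with (14) and divide by $\varepsilon^2$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves property 1.

The vector $\Phi(\varphi)$ is a trigonometric polynomial of degree at most $2T$, so it is entire. On the real line its norm is at most $\sqrt2Q$. Bernstein's inequality then gives property 3.

Finally, move all unitaries on $\mathcal K$ to the end by conjugation. The projections of $I_t$ commute with every such unitary from query $t$ onward. Their conjugates therefore equal their conjugates by the full product of these unitaries, and so they commute with one another for all $t$. Lemma A.1 applies to each of the $Q$ summands, and the triangle inequality gives property 2. ∎
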